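# When Event Triggering Commutes with Averaging in Discrete-Time Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a static event trigger, acting on the raw gradient estimate, leaves the average dynamics of extremum seeking unchanged. It does so at any threshold if the rule is symmetric in the held and the new sample and the inspected samples are independent and identically distributed (i.i.d.). Neither condition can be relaxed on its own. Every asymmetric rule biases some i.i.d. stream, and every other stationary ergodic stream without ties is distorted by some randomized symmetric rule. Independence can be obtained with the usual periodic dither, by inspecting one random sample per period.

For multivariable, incrementally exponentially stable plants with smooth measurement noise and projected estimates, we prove that the resulting loop follows the classical average system for all relative and absolute thresholds. If the average field is strongly monotone about an interior equilibrium, the loop is exponentially practically stable in mean square. With decreasing gains it converges almost surely, with no residual due to the thresholds. A central limit theorem then gives the sharp low-rate trade-off between accuracy and updates for symmetric triggers. Two exact examples show how the usual rule fails.

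## I. Introduction

This paper establishes an averaging theory for extremum seeking (ES) [2] in which the demodulated signal passes through an event trigger [3] and a hold. It starts from the scheme of Rodrigues, Oliveira, Krstić and Allgöwer [1], and from the question behind that scheme: can most samples be discarded without changing what the algorithm does on average? We show that two modifications make this possible for arbitrarily large thresholds. The rule is made symmetric, and it is evaluated at a random phase of the dither.

The analyses in [1], [4], [5] replace the signals inside the triggering condition by their averages. The implemented trigger, however, sees the oscillating signal, and the held value can have a different mean. Example 1 below satisfies the assumption of [1], has five samples per dither period, and drifts arbitrarily far from the optimizer as the amplitude decreases.

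The closest results for the implemented loop are the small-gain theorems of [6], [7]. They are deterministic and local, and concern static quadratic maps in continuous time. They need small thresholds (a relative threshold below $1/48$ in [6]), and their residual bound grows with the thresholds. Event-triggered stochastic gradient methods [8], [9] likewise treat the triggering error as a bounded perturbation. Our guarantees are probabilistic, but they cover dynamic plants and need no smallness of this error, because its mean cancels exactly.

There are three main results.

- Theorem 1 shows that symmetric triggers preserve the law of i.i.d. samples, and proves a converse for each of the two hypotheses.
- Theorem 2 gives averaging, stability and a central limit theorem for the true closed loop, under the plant, noise and monotonicity assumptions of Section III.
- Theorem 3 finds the best product of asymptotic variance and update rate over these triggers as the rate tends to zero, in the spirit of [18].

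On the technical side, the direct part of Theorem 1 is the detailed-balance identity of Metropolis–Hastings sampling [10]. Random sampling instants are a classical remedy for aliasing [11]. The converse for dependent streams extracts the joint law from the hold, and ends with a martingale argument of the kind used by Kallenberg [12]. Theorem 2 follows the Poisson-equation method [13], [14] and iterate averaging [15]. Theorem 3 uses the variational formula for reversible chains [16], optimized over conductances as in [17].

## II. Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We write $\mu\psi=\int\psi\,d\mu$, $t_\pm=\max\{\pm t,0\}$, and $\delta_x$ for the unit mass at $x$. The constant $C$ may change from line to line.

**Definition 1 (Static Trigger).** A static trigger is a Borel function $A:\mathbb R^n\times\mathbb R^n\to[0,1]$. Given $h_0$ and samples $z_0,z_1,\dots$, it generates the held sequence

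$$
h_{l+1}=\begin{cases}z_l,&U_l<A(h_l,z_l)\quad\text{(an event)},\\ h_l,&\text{otherwise}.\end{cases}\tag{1}
$$

Here each $U_l$ is a fresh uniform variable on $[0,1)$. Deterministic rules are those with values in $\{0,1\}$. The trigger is *symmetric* if $A(h,z)=A(z,h)$ for all $h,z$.

We use two classical theorems.

*Martingale central limit theorem* [19, Ch. 3]. Let $D_l$ be martingale differences bounded in $L^4$. If the averages of their conditional covariances converge in probability to a constant $\Sigma$, then $L^{-1/2}\sum_{l\le L}D_l\Rightarrow\mathcal N(0,\Sigma)$.

*Minimax theorem* [20]. Consider a function on a product of two convex subsets of topological vector spaces, the first compact. If it is convex and continuous in the first variable, and concave and continuous in the second, then $\min\sup=\sup\min$.

## III. Problem Formulation

We consider the plant and gradient estimate

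$$
\begin{aligned}
x[k+1]&=f(x[k],\theta[k]),& y[k]&=Q(x[k],\theta[k])+w[k],\\
\theta[k]&=\hat\theta[k]+S[k],& \hat G[k]&=M[k]\,y[k].
\end{aligned}\tag{2}
$$

The signals $S,M$ are $N$-periodic with values in $\mathbb R^n$, and $M\not\equiv0$. The estimate $\hat\theta$ stays in a compact convex set $\Theta$, so the input stays in $\mathcal U=\bigcup_j(\Theta+S[j])$. A static map is the case without $x$.

**Assumption 1.**

(a) There is a compact set $X\ni x[0]$ with $f(X\times\mathcal U)\subset X$, and $f,Q$ are Lipschitz on $X\times\mathcal U$. For some $C$ and $\lambda\in(0,1)$, any two solutions in $X$ with the same input in $\mathcal U$ satisfy $\|x[k]-x'[k]\|\le C\lambda^k\|x[0]-x'[0]\|$.

(b) The $w[k]$ are i.i.d. with mean zero and a positive $C^1$ density $\varphi$ such that $\int(1+t^4)(\varphi+|\varphi'|)\,dt<\infty$.

Gaussian noise of any positive variance satisfies (b). It can be added in software if the sensor is noise-free.

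### A. Event-Triggered Tuning Law

Frame $l$ is the dither period $lN\le k<(l+1)N$. Put $\vartheta_l=\hat\theta[lN]$. During frame $l$, the estimate moves at constant velocity from $\vartheta_l$ to

$$
\vartheta_{l+1}=\Pi(\vartheta_l-\gamma_lh_l),\tag{3}
$$

where $\Pi$ is the projection onto $\Theta$. The initial values $\vartheta_0\in\Theta$ and $h_0$ are deterministic. When $\Pi$ is inactive, this is the integrator $\hat\theta[k+1]=\hat\theta[k]+\epsilon u[k]$ of [1], with $u=-Kh_l$ and $\gamma_l=N\epsilon K$.

### B. Event-Triggering Mechanism

**Definition 2 (Event-Triggering Condition).** The mechanism has two components:

1. In frame $l$, a slot $J_l$ is drawn uniformly from $\{0,\dots,N-1\}$, independently of the past and of the noise. The sample $z_l=\hat G[lN+J_l]$ is inspected.
2. The held value is updated by (1) and applied from the start of the next frame.

The rule of [1] fires when $\|h-z\|>\rho\|z\|$, with $\rho=\sqrt\sigma/\alpha$ in its notation. A symmetric version, with an offset $\tau$, fires when

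$$
\|h-z\|>\rho\min\{\|h\|,\|z\|\}+\tau.\tag{4}
$$

Let $\bar Q=\max_{X\times\mathcal U}|Q|$ and $\mathcal Y=[-\bar Q,\bar Q]^N$. For $Y\in\mathcal Y$, let $\mu_Y$ be the law of $M[J](Y_J+w)$ with $J$ uniform. Its mean is $\bar z(Y)=\frac1N\sum_jM[j]Y_j$.

**Assumption 2.** The trigger is symmetric, and for some $q>0$,

$$
\int\min\{A(h,z),A(h',z)\}\,\mu_Y(dz)\ge q\qquad\text{for all }h,h'\in\mathbb R^n,\ Y\in\mathcal Y.
$$

No continuity of $A$ is required.

**Lemma 1.** *Under Assumption 1(b), rule (4) satisfies Assumption 2 for all $\rho,\tau\ge0$.*

*Proof.* If (4) does not fire, the larger of $\|h\|,\|z\|$ is at most $\tau$ plus $(1+\rho)$ times the smaller. Hence $\ln(1+\|h\|)$ and $\ln(1+\|z\|)$ differ by at most $\Lambda=\ln(1+\rho+\tau)$.

Consider the three shells on which $\ln(1+\|z\|)-i(2\Lambda+2)\in[0,1]$, for $i=1,2,3$. A given $h$ can fail to fire on at most one of them. So one shell fires for both $h$ and $h'$. Each shell has $\mu_Y$-mass bounded below on $\mathcal Y$, because $\varphi$ is positive and continuous and $M\not\equiv0$. ∎

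### C. Average Closed-Loop System

Changing the input one instant at a time in Assumption 1(a) gives, for any two solutions,

$$
\|x[k]-x'[k]\|\le C\lambda^k+C\sum_{i<k}\lambda^{k-i}\|\theta[i]-\theta'[i]\|.\tag{5}
$$

For frozen $\hat\theta\equiv\vartheta$, a power of the $N$-step map is a contraction of $X$. There is therefore a unique $N$-periodic solution. Let $Y(\vartheta)\in\mathcal Y$ list its noiseless outputs. By (5), $Y(\cdot)$ is Lipschitz.

The average system of classical ES, with no trigger, is

$$
\vartheta^{\rm av}_{l+1}=\Pi\big(\vartheta^{\rm av}_l-\gamma_lF(\vartheta^{\rm av}_l)\big),\qquad F(\vartheta)=\bar z(Y(\vartheta)).\tag{6}
$$

**Assumption 3.** There are $\kappa>0$ and an interior point $\theta^\circ$ of $\Theta$ such that $F(\theta^\circ)=0$ and $(\vartheta-\theta^\circ)^\top F(\vartheta)\ge\kappa\|\vartheta-\theta^\circ\|^2$ on $\Theta$.

By the *standard quadratic case* we mean the static map $Q^*+\frac12(\theta-\theta^*)^\top H^*(\theta-\theta^*)$, with $H^*\succ0$ and $\theta^*$ interior, and the signals

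$$
S_i[k]=a_i\sin(2\pi m_ik/N),\qquad M_i[k]=(2/a_i)\sin(2\pi m_ik/N),
$$

for distinct integers $0<m_i<N/2$. Orthogonality and oddness in $k$ give $F(\vartheta)=H^*(\vartheta-\theta^*)$. Assumption 3 then holds with $\theta^\circ=\theta^*$.

## IV. Averaging Analysis

With the estimate frozen, the trigger receives a stationary stream. Theorem 1 compares the held sequence with that stream.

**Theorem 1.** *Let $(z_l)$ be stationary, ergodic and integrable, with marginal law $\mu$. Let $h_0=z_0$.*

*(i) If $(z_l)$ is i.i.d. and $A$ is symmetric, then every $h_l$ has law $\mu$.*

*(ii) If $A$ is not symmetric, there is a two-valued i.i.d. stream for which $\lim_l\mathbb Eh_l\ne\mathbb Ez_0$.*

*(iii) Suppose $(z_l)$ is not i.i.d. and has no ties, that is, $\mathbb P(z_i=z_j)=0$ for $i\ne j$. Then there is a symmetric $A$ with $\inf A>0$ for which the limit law of $h_l$ differs from $\mu$.*

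*(iv) Suppose in (iii) that $z_l=M[J_l](Y_{J_l}+w_l)$, where all $M[j]\ne0$ and the noise is i.i.d. Gaussian and independent of the slots. Then $A$ can be chosen so that $\lim_l\mathbb Eh_l\ne\mathbb Ez_0$.*

Under Definition 2 the frozen stream is i.i.d., so by (i) the mean held value is exactly $F(\vartheta)$.

Inspection of every sample corresponds instead to $J_l=J_0+l \bmod N$, with $J_0$ uniform. There $z_0$ and $z_N$ are independent only if all slots have the same law. Apart from that case, (iv) applies whenever the noise is Gaussian and $M$ does not vanish.

*Proof.* The proof has four parts.

*A. Independent Samples*

We have $h_1=z_0$. Suppose $l\ge1$ and $h_l$ has law $\mu$. Since $h_l$ is independent of $z_l$, every bounded $\phi$ satisfies

$$
\mathbb E\phi(h_{l+1})-\mathbb E\phi(h_l)=\iint A(h,z)[\phi(z)-\phi(h)]\,\mu(dh)\mu(dz).
$$

The integrand is antisymmetric, which proves (i).

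For (ii), take $A(x,x')\ne A(x',x)$ and let $\mu$ be uniform on $\{x,x'\}$. Then $h_l$ is a two-state chain with jump probabilities $A(x,x')/2$ and $A(x',x)/2$. Hence

$$
\mathbb P(h_l=x)\to\frac{A(x',x)}{A(x,x')+A(x',x)}\ne\frac12.
$$

*B. Extraction of the Joint Law*

Let $\beta$ be a symmetric trigger. Let $h^\beta_m$ be the value it holds after starting from $z_1$ and inspecting $z_2,\dots,z_m$.

For $t\in(0,1)$, the trigger $A=1-t+t\beta$ forces an event with probability $1-t$ and otherwise uses $\beta$. Conditioning on the last forced event and using stationarity, we get

$$
\lim_l\mathbb E\phi(h_l)=(1-t)\sum_{m\ge1}t^{m-1}\mathbb E\phi(h^\beta_m).
$$

This holds for bounded $\phi$. It also holds for linear $\phi$, since $\mathbb E\|h_m^\beta\|\le m\,\mathbb E\|z_0\|$.

Suppose the conclusion of (iii), or of (iv), is false. Comparing power series in $t$ gives

$$
\mathbb E\phi(h_m^\beta)=\mu\phi\qquad\text{for all }m\text{ and all symmetric }\beta.\tag{7}
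$$

Here $\phi$ is any bounded function in case (iii), and any linear function in case (iv). We show that the stream must then be i.i.d.

Fix $m\ge3$ and define the signed measure

$$
\Delta=\operatorname{Law}(z_1,z_2,z_3,\dots,z_m)-\operatorname{Law}(z_2,z_1,z_3,\dots,z_m).
$$

Let $\Delta^R$ be its image under reversal of the $m$ coordinates. Choose disjoint bounded Borel sets $B_1,\dots,B_m$. Let $\beta_i$ be the indicator of $(B_i\times B_{i+1})\cup(B_{i+1}\times B_i)$, and take $\beta=\sum_{i<m}c_i\beta_i$ with $c_i\in[0,1]$.

Given the samples, the law of $h_m^\beta$ is

$$
\delta_{z_1}\prod_{j=2}^m\Big(I+\sum_ic_iK_j^i\Big),\qquad \delta_hK_j^i=\beta_i(h,z_j)(\delta_{z_j}-\delta_h).
$$

Thus the left side of (7) is a polynomial in the $c_i$, and its coefficient of $c_1\cdots c_{m-1}$ must vanish.

This coefficient comes from the products $K_2^{i_2}\cdots K_m^{i_m}$ in which $(i_2,\dots,i_m)$ is a permutation of $(1,\dots,m-1)$. The map $K_j^i$ annihilates mass outside $B_i\cup B_{i+1}$, and its output is supported in that set. So consecutive indices must differ by one, and only the increasing and decreasing orders contribute.

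Consider the increasing order. The first factor leaves in $B_2$ the mass $+\delta_{z_2}$ if $(z_1,z_2)\in B_1\times B_2$, and $-\delta_{z_1}$ if $(z_2,z_1)\in B_1\times B_2$. For $j\ge3$, the factor $K_j^{j-1}$ acts only on the mass in $B_{j-1}$. It vanishes unless $z_j\in B_j$, and then replaces $\delta_h$ by $\delta_{z_j}-\delta_h$. The decreasing order gives the same computation with the sets reversed. Writing $B=B_1\times\dots\times B_m$, we obtain

$$
\int_B[\phi(x_m)-\phi(x_{m-1})]\,d\Delta+\int_B[\phi(x_1)-\phi(x_2)]\,d\Delta^R=0.\tag{8}
$$

*C. Vanishing of $\Delta$*

Countably many such boxes $B$ cover the tuples with distinct entries, and their sub-boxes determine measures on them. These tuples carry $\Delta$ and $\Delta^R$, because there are no ties.

In case (iii), take $\phi=\mathbf 1_{B_m}$. Then (8) reads $\Delta(B)=0$, so $\Delta=0$.

In case (iv), take a linear $\phi$ with $\phi(M[j])\ne0$ for all $j$. Then (8) becomes an identity of measures:

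$$
[\phi(x_m)-\phi(x_{m-1})]\Delta+[\phi(x_1)-\phi(x_2)]\Delta^R=0.\tag{9}
$$

Let $\nu_1,\dots,\nu_p$ be the distinct laws of the variables $M[j](Y_j+w)$. Each is a Gaussian law on a line through the origin.

The $2p$ measures $\nu_i$ and $\phi\cdot\nu_i$ are linearly independent. Those on different lines are mutually singular. On one line, distinct Gaussian densities with polynomial coefficients are independent, as their decay at $+\infty$ shows. The $m$-fold tensor products of these measures are therefore independent too.

Both $\Delta$ and $\Delta^R$ are combinations of the products $\nu_{i_1}\otimes\dots\otimes\nu_{i_m}$. Since $m\ge3$, only the term $\phi(x_m)\Delta$ of (9) has the factor $\phi$ in the last position. All its coefficients must vanish, so again $\Delta=0$.

*D. Independence*

Since $\Delta=0$ for every $m\ge3$, the sequences $(z_1,z_3,z_4,\dots)$ and $(z_2,z_3,z_4,\dots)$ have the same law. For bounded $\psi$, put $X_k=\mathbb E[\psi(z_k)\mid z_{k+1},z_{k+2},\dots]$. Then

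$$
\mathbb E[X_1\mid z_3,z_4,\dots]=\mathbb E[\psi(z_1)\mid z_3,z_4,\dots]=X_2.
$$

Hence $\mathbb E(X_1-X_2)^2=\mathbb EX_1^2-\mathbb EX_2^2$, which is zero by stationarity. So $X_1$ is shift-invariant, and it is constant by ergodicity. Each sample is therefore independent of all later ones, and the stream is i.i.d. This contradiction proves (iii) and (iv). ∎

## V. Stability Analysis

In closed loop, the held value moves the estimate and the samples are no longer independent. Theorem 2 shows that the cancellation survives this feedback.

**Theorem 2.** *Consider (2), (3) and Definition 2 under Assumptions 1 and 2. In (ii)–(iv), let Assumption 3 hold as well.*

*(i) Let $\gamma_l\equiv\gamma\in(0,1]$ and $\vartheta_0^{\rm av}=\vartheta_0$. For each $T$ there is $C_T$, independent of $\gamma$, such that*

$$
\mathbb E\|\vartheta_l-\vartheta_l^{\rm av}\|^2\le C_T\gamma\qquad\text{for }l\le T/\gamma.
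$$

*(ii) There is $C$ such that, for every constant gain $0<\gamma\le\min\{1,1/(2\kappa)\}$ and every $l$,*

$$
\mathbb E\|\vartheta_l-\theta^\circ\|^2\le(1-2\kappa\gamma)^l\|\vartheta_0-\theta^\circ\|^2+C\gamma.
$$

*(iii) If $\gamma_l=\gamma_0(1+l)^{-b}$ with $\gamma_0>0$ and $\frac12<b<1$, then $\vartheta_l\to\theta^\circ$ almost surely and $\mathbb E\|\vartheta_l-\theta^\circ\|^2\le C\gamma_l$.*

*(iv) Suppose in (iii) that $F(\vartheta)=H(\vartheta-\theta^\circ)+\mathcal O(\|\vartheta-\theta^\circ\|^2)$, and put $\mu=\mu_{Y(\theta^\circ)}$. Then the fraction of frames with an event tends in probability to $r(A)=\iint A\,d\mu\,d\mu$. Moreover,*

$$
\sqrt L\Big(\frac1L\sum_{l<L}\vartheta_l-\theta^\circ\Big)\Rightarrow\mathcal N\big(0,H^{-1}\Sigma_AH^{-\top}\big),\qquad \Sigma_A=\int\big(gz^\top+zg^\top-zz^\top\big)\,\mu(dz),
$$

*where $g$ is the solution with $\mu g=0$ of $\int A(h,z)[g(h)-g(z)]\,\mu(dz)=h$.*

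By Lemma 1, this covers (4) for all $\rho,\tau\ge0$. The constants $C$ and $C_T$ depend on the trigger and the noise. The average system, the limit point and the factor $1-2\kappa\gamma$ do not.

*Proof.* We solve a Poisson equation for the hold, use it to decompose $h_l$, and then treat convergence and fluctuations.

*A. Poisson Equation of the Hold*

Define

$$
\mathcal L_Yu(h)=\int A(h,z)[u(h)-u(z)]\,\mu_Y(dz),\qquad p_Y(h)=\int A(h,z)\,\mu_Y(dz)\ge q.
$$

Then $P_Y=I-\mathcal L_Y$ is the transition kernel of (1) when the sample has law $\mu_Y$.

By Assumption 2, any two rows of $P_Y$ share mass at least $q$. So $P_Y$ contracts signed measures of zero mass by the factor $1-q$ in total variation. By symmetry, it maps the measure with $\mu_Y$-density $\psi$ to the one with density $P_Y\psi$. Therefore

$$
\mu_Y|P_Y\psi|\le(1-q)\,\mu_Y|\psi|\qquad\text{whenever }\mu_Y\psi=0.
$$

For such $\psi$, the series $u=\sum_jP_Y^j\psi$ is the unique centered solution of $\mathcal L_Yu=\psi$ in $L^1(\mu_Y)$, and $\mu_Y|u|\le\mu_Y|\psi|/q$. The identity $p_Y(h)u(h)=\psi(h)+\int A(h,z)u(z)\,\mu_Y(dz)$ extends it uniquely to a solution at every $h$, with

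$$
|u(h)|\le q^{-1}|\psi(h)|+q^{-2}\mu_Y|\psi|.\tag{10}
$$

Next, $\mu_Y$ is the image under $(j,t)\mapsto M[j]t$ of the density $\varphi(t-Y_j)/N$. Assumption 1(b) thus gives

$$
\int(1+\|z\|^2)\,|\mu_Y-\mu_{Y'}|(dz)\le C\|Y-Y'\|.\tag{11}
$$

Let $g_Y$ be the centered solution of $\mathcal L_Yg_Y(h)=h-\bar z(Y)$. We claim that

$$
\|g_Y(h)\|\le C(1+\|h\|),\qquad\|g_Y(h)-g_{Y'}(h)\|\le C(1+\|h\|)\|Y-Y'\|.\tag{12}
$$

The first bound is (10). For the second, note that

$$
\mathcal L_Y(g_Y-g_{Y'})=\bar z(Y')-\bar z(Y)+(\mathcal L_{Y'}-\mathcal L_Y)g_{Y'}.
$$

By (11), the right side is at most $C(1+\|h\|)\|Y-Y'\|$ in norm. Also $\mu_Y(g_Y-g_{Y'})=(\mu_{Y'}-\mu_Y)g_{Y'}$ is at most $C\|Y-Y'\|$ in norm. Applying (10) to the centered difference proves (12).

*B. Decomposition of the Held Signal*

Let $\mathcal F_l$ be generated by the randomness of the frames before frame $l$. It determines $h_l$ and $\vartheta_{l+1}$. Hence it also determines the vector $Y^l\in\mathcal Y$ of true noiseless outputs in frame $l$. The conditional law of $h_{l+1}$ is therefore exactly $P_{Y^l}(h_l,\cdot)$.

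In particular, $\mathbb E[\|h_{l+1}\|^4\mid\mathcal F_l]\le(1-q)\|h_l\|^4+C$, so $\sup_l\|h_l\|_4\le C$.

Apply (5) to the true solution and the periodic solution for the constant estimate $\vartheta_l$. Since $\|\vartheta_{s+1}-\vartheta_s\|\le\gamma_s\|h_s\|$, this gives

$$
\|Y^l-Y(\vartheta_l)\|\le C\lambda^l+C\sum_{s\le l}\lambda^{l-s}\gamma_s\|h_s\|.
$$

Put $\zeta_l=\gamma_l+\lambda^l$. For both kinds of gain it follows that

$$
\|Y^l-Y(\vartheta_l)\|_4+\|Y^{l+1}-Y^l\|_4\le C\zeta_l.\tag{13}
$$

Now define

$$
\begin{aligned}
g_l&=g_{Y^l}(h_l),\\
D_{l+1}&=g_{Y^l}(h_{l+1})-P_{Y^l}g_{Y^l}(h_l),\\
R_l&=\bar z(Y^l)-F(\vartheta_l)+(g_{Y^{l+1}}-g_{Y^l})(h_{l+1}).
\end{aligned}
$$

The Poisson equation becomes

$$
h_l=F(\vartheta_l)+(g_l-g_{l+1})+D_{l+1}+R_l.\tag{14}
$$

Here $D_l$ is a martingale difference, and $g_l,D_l$ are bounded in $L^4$. By (12), (13) and Hölder's inequality, $\|R_l\|_2\le C\zeta_l$.

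*C. Averaging and Convergence*

Let $\vartheta^{\rm av}_l$ be any solution of (6) in $\Theta$. Then $d_l=\vartheta_l-\vartheta_l^{\rm av}$ is bounded. Consider the perturbed Lyapunov function

$$
V_l=\|d_l\|^2-2\gamma_ld_l^\top g_l,\qquad\text{for which}\quad\big|\mathbb EV_l-\mathbb E\|d_l\|^2\big|\le C\gamma_l.
$$

Since $\Pi$ is nonexpansive, (14) gives

$$
V_{l+1}\le V_l-2\gamma_ld_l^\top[F(\vartheta_l)-F(\vartheta_l^{\rm av})]-2\gamma_ld_l^\top D_{l+1}+\eta_l,\tag{15}
$$

where

$$
\eta_l=2(\gamma_ld_l-\gamma_{l+1}d_{l+1})^\top g_{l+1}-2\gamma_ld_l^\top R_l+\gamma_l^2\|h_l-F(\vartheta_l^{\rm av})\|^2.
$$

We have $\|d_{l+1}-d_l\|\le\gamma_l(\|h_l\|+C)$ and $0\le\gamma_l-\gamma_{l+1}\le C\gamma_l^2$. Hence $\mathbb E|\eta_l|\le C\gamma_l\zeta_l$.

For (i), $F$ is Lipschitz, so $\mathbb EV_{l+1}\le(1+C\gamma)\mathbb EV_l+C\gamma\zeta_l$, with $V_0=0$. Since $\sum_{l\le T/\gamma}\zeta_l\le T+C$, the claim follows by iteration.

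For the remaining claims take $\vartheta_l^{\rm av}\equiv\theta^\circ$. Assumption 3 gives

$$
\mathbb EV_{l+1}\le(1-2\kappa\gamma_l)\,\mathbb EV_l+C\gamma_l\zeta_l.
$$

With constant gain, iteration proves (ii). With decreasing gain, $\zeta_l\le C\gamma_l$ and $\gamma_l-\gamma_{l+1}=o(\gamma_l^2)$. Induction then gives $\mathbb EV_l\le C\gamma_l$, and so $\mathbb E\|d_l\|^2\le C\gamma_l$.

Finally, $\sum\gamma_l^2<\infty$ in (iii). So, almost surely, the series $\sum|\eta_l|$ and $\sum\gamma_ld_l^\top D_{l+1}$ converge, and $\gamma_lg_l\to0$. By (15), $V_l$ is a nonincreasing sequence plus a convergent one, and it is bounded below. Thus $\|d_l\|^2$ converges almost surely. The limit is zero because the mean tends to zero.

*D. Update Rate and Fluctuations*

Put $Y^\circ=Y(\theta^\circ)$. By (13) and (iii), $\|Y^l-Y^\circ\|_2\to0$. We first show that

$$
\frac1L\sum_{l<L}\psi(h_l)\to\mu\psi\ \text{ in }L^1\qquad\text{whenever }|\psi(h)|\le C(1+\|h\|^2).\tag{16}
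$$

Solve $\mathcal L_{Y^\circ}u=\psi-\mu\psi$. By (10), $u$ grows at most quadratically. We have

$$
\psi(h_l)-\mu\psi=u(h_l)-\mathbb E[u(h_{l+1})\mid\mathcal F_l]+(\mathcal L_{Y^\circ}-\mathcal L_{Y^l})u(h_l).
$$

The first difference is a telescoping term plus a martingale difference bounded in $L^2$. The last term tends to zero in $L^1$ by (11). This proves (16).

The conditional probability of an event is $p_{Y^l}(h_l)$. By (11) and (16), its average tends to $\mu p_{Y^\circ}=r(A)$. The event indicators differ from these probabilities by bounded martingale differences, so the fraction of events has the same limit.

The conditional covariance of $D_{l+1}$ is $\Gamma_{Y^l}(h_l)$, where

$$
\Gamma_Y=P_Y(g_Yg_Y^\top)-(P_Yg_Y)(P_Yg_Y)^\top.
$$

By (11) and (12), both $\Gamma_Y(h)$ and its Lipschitz constant in $Y$ are bounded by $C(1+\|h\|^2)$. So (16) shows that the average covariance tends to $\mu\Gamma_{Y^\circ}$. This equals $\Sigma_A$, because $\mu$ is invariant and $P_{Y^\circ}g(z)=g(z)-z$. Hence $L^{-1/2}\sum_{l\le L}D_l\Rightarrow\mathcal N(0,\Sigma_A)$.

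Summing (14) gives

$$
H\sum_{l<L}d_l=-\sum_{l\le L}D_l+\sum_{l<L}h_l+(g_L-g_0)-\sum_{l<L}R_l+\mathcal O\Big(\sum_{l<L}\|d_l\|^2\Big).
$$

The last three terms are $\mathcal O(L^{1-b})$ in $L^1$.

Almost surely $d_l\to0$ and $\gamma_lh_l\to0$, so the projection acts only finitely often. Thus $h_l=(d_l-d_{l+1})/\gamma_l$ for all large $l$. Summation by parts, with $\|d_l\|_2\le C\sqrt{\gamma_l}$, shows that $\sum_{l<L}(d_l-d_{l+1})/\gamma_l$ is $\mathcal O(L^{b/2})$ in $L^1$.

All terms except the martingale are therefore $o(\sqrt L)$ in probability. Assumption 3 makes $H$ invertible, and (iv) follows. ∎

## VI. Update-Rate Analysis

A symmetric trigger introduces no bias, so its asymptotic cost lies in the variance. In the setting of Theorem 2(iv), put

$$
v(A)=\operatorname{tr}(H^{-1}\Sigma_AH^{-\top}).
$$

After $L$ frames there have been about $r(A)L$ updates, and the asymptotic variance of the averaged estimate is $v(A)/L$. The product $r(A)v(A)$ thus measures the updates needed for a given accuracy.

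Let $z,z'$ be independent with law $\mu$. Put $\xi=H^{-1}z$, which has mean zero, and define

$$
W=\sup\big\{\mathbb E\,\xi^\top u(z):\ u:\mathbb R^n\to\mathbb R^n\text{ Borel},\ \operatorname{diam}u(\mathbb R^n)\le2\big\}.
$$

**Theorem 3.** *Consider the setting of Theorem 2(iv), with $A$ ranging over all triggers that satisfy Assumption 2.*

*(i) Every such trigger has $v(A)\ge W^2/r(A)-\mathbb E\|\xi\|^2$, and*

$$
\lim_{r\downarrow0}\ \inf_{r(A)=r}\ r\,v(A)=W^2.
$$

*(ii) One has $W\ge\mathbb E\|\xi\|$. Equality holds if $n=1$, or if $z$ and $-z$ have the same law. In particular, it holds in the standard quadratic case.*

*(iii) For $n=1$ and $\varepsilon>0$, the model-free trigger $A_c(h,z)=\min\{1,\,c[\varepsilon+(-hz)_+]\}$ satisfies*

$$
\limsup_{c\downarrow0}\ r(A_c)v(A_c)\le W^2+2\varepsilon/H^2.
$$

*Proof.* The proof has three parts.

*A. Lower Bound*

Let $u$ range over the centered functions in $L^2(\mu;\mathbb R^n)$. Put $\ell(u)=4\mathbb E\,\xi^\top u(z)$ and $\nabla u=u(z)-u(z')$.

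The operator $\mathcal L_{Y^\circ}$ is self-adjoint, with quadratic form $\frac12\mathbb E[A(z,z')\|\nabla u\|^2]$. It maps $H^{-1}g$ to $\xi$. Completing the square gives

$$
v(A)+\mathbb E\|\xi\|^2=2\mathbb E\,\xi^\top H^{-1}g(z)=\Phi(A):=\sup_u\big\{\ell(u)-\mathbb E[A\|\nabla u\|^2]\big\}.\tag{17}
$$

The functional $\Phi$ is nonincreasing in $A$ and homogeneous of degree $-1$.

Testing (17) with $tu$, where $u$ has diameter at most $2$, gives $\Phi(A)\ge4tW-4t^2r(A)$ for $t>0$. In particular $W$ is finite. Maximizing over $t$ proves the lower bound in (i).

*B. Sharpness*

We use the following fact. Let $\mathcal E_s$ be continuous convex functionals that vanish at zero and increase to $\mathcal E_0$ as $s\downarrow0$. Suppose they dominate a fixed positive multiple of $\mathbb E\|u\|^2$. Then

$$
\sup(\ell-\mathcal E_s)\to\sup(\ell-\mathcal E_0).\tag{18}
$$

Indeed, near-maximizers are bounded in $L^2$, so a subsequence converges weakly to some $u$. By monotonicity and weak lower semicontinuity, the limit of the suprema is at most $\ell(u)-\mathcal E_{s'}(u)$ for each fixed $s'>0$. Letting $s'\downarrow0$ gives one inequality, and the other follows from $\mathcal E_s\le\mathcal E_0$.

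Let $\mathcal A_r$ be the set of symmetric $A\in L^\infty(\mu\otimes\mu)$ with $0\le A\le1$ and $\mathbb EA=r$. It is convex and weak-$*$ compact. The minimax theorem and the substitution $u\mapsto u/r$ give

$$
r\min_{\mathcal A_r}\Phi=\sup(\ell-\mathcal E_r),\qquad\mathcal E_r(u)=\frac1r\max_{A\in\mathcal A_r}\mathbb E[A\|\nabla u\|^2].
$$

The choice $A\equiv r$ shows that $\mathcal E_r(u)\ge2\mathbb E\|u\|^2$. Scaling $A$ down shows that $\mathcal E_r$ increases as $r$ decreases. Taking $A$ proportional to $\mathbf 1\{\|\nabla u\|>t\}$ identifies the limit as $\operatorname{ess\,sup}\|\nabla u\|^2$.

This limit is the squared diameter of the essential range of $u$. After a change on a null set, $u$ takes all its values in that range. Hence (18) gives

$$
r\min_{\mathcal A_r}\Phi\to\sup_{t\ge0}(4tW-4t^2)=W^2.
$$

Let $A$ be a symmetric Borel version of a minimizer, and let $0<\varepsilon<1$. The trigger $A'=(1-\varepsilon)A+\varepsilon r$ has rate $r$ and satisfies Assumption 2 with $q=\varepsilon r$. Also $\Phi(A')\le\Phi(A)/(1-\varepsilon)$. This completes (i).

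*C. Explicit Cases*

The choice $u=\xi/\|\xi\|$, with $u(0)=0$, gives $W\ge\mathbb E\|\xi\|$. If $n=1$, any admissible $u$ satisfies $|u|\le1$ after a constant is subtracted, so equality holds. If $z$ and $-z$ have the same law, then

$$
\mathbb E\,\xi^\top u(z)=\tfrac12\mathbb E\,\xi^\top[u(z)-u(-z)]\le\mathbb E\|\xi\|.
$$

In the standard quadratic case, replacing $J$ by $-J \bmod N$ replaces $z$ by $-z$. This proves (ii).

For (iii), put $m=\mathbb E|z|$, so that $\mathbb Ez_\pm=m/2$. Then $r(A_c)\le c(\varepsilon+m^2/2)$. Also

$$
\mathbb E[zu(z)]=\frac2m\,\mathbb E[z_+z'_-\nabla u].
$$

The Cauchy–Schwarz inequality therefore gives

$$
(\mathbb E[zu(z)])^2\le\mathbb E[z_+z'_-|\nabla u|^2]=\tfrac12\mathbb E[(-zz')_+|\nabla u|^2].
$$

As $c\downarrow0$, the function $A_c/c$ increases to $\varepsilon+(-zz')_+$, and it is at least $\varepsilon$ for small $c$. By (18),

$$
\lim_{c\downarrow0}c\,\Phi(A_c)\le\sup_t\,(4t/H-2t^2)=2/H^2.
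$$

Multiplying the two bounds proves (iii), since $W=m/H$. ∎

For comparison, consider sending one randomly chosen raw sample at a fixed rate. This is the case $A\equiv1$, with frames lengthened to any multiple of $N$, and it has $rv=\mathbb E\|\xi\|^2$. In the cases of (ii), optimal triggering therefore replaces $\mathbb E\|\xi\|^2$ by $(\mathbb E\|\xi\|)^2$. For a scalar Gaussian sample, the ratio is $2/\pi$.

Large thresholds in (4) are unbiased, but they can be far from this optimum. Let $z$ be standard Gaussian, $\rho=0$ and $\tau\to\infty$. Then $r=e^{-\tau^2/4+o(\tau^2)}$. Testing (17) with multiples of $z\mathbf 1\{|z|\le1\}$ gives $\Phi\ge c_0/\mathbb P(|z|>\tau-1)$ for some $c_0>0$. Hence $v\ge r^{-2+o(1)}$.

## VII. Illustrative Examples

The following computations show what can happen when either modification is omitted.

**Example 1 (Inspection of every sample).** Consider the noise-free loop of [1], with $\hat G[k]=a\sin(\omega\epsilon k)y[k]$ and

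$$
Q(\theta)=1+\theta^2/2,\quad K=1,\quad\omega\epsilon=2\pi/5,\quad\epsilon\le1,\quad\sigma=0.7,\quad\alpha=2.1.
$$

The lower bound on $\alpha$ in [1, Assumption 1] tends to $2$ as $a\to0$, so that assumption holds for small $a$. The relative threshold is $\rho\approx0.398$.

The sinusoid cycles through $0,s_1,s_2,-s_2,-s_1$, where $s_1\approx0.951$ and $s_2\approx0.588$. Fix $R>0$. During a period that starts with $|\hat\theta|\le R$, we have $y=y_0+\mathcal O(a)$ with $y_0\ge1$.

The zero sample resets the hold, and the second sample fires. The third fires because $s_1/s_2-1\approx0.618>\rho$. The fourth fires because the sign changes. The fifth does not fire, because $1-s_2/s_1\approx0.382<\rho$. For small $a$, the held values over the period thus sum to

$$
ay_0(s_1-s_2)+\mathcal O(a^2)\ge0.3a.
$$

So $\hat\theta$ decreases by at least $0.3\epsilon a$ per period. Started at the optimizer, it leaves $[-R,R]$ for every sufficiently small $a$. The $\mathcal O(a+\epsilon)$ bound of [1, Theorem 1] therefore fails when $\omega\epsilon$ is held at $2\pi/5$.

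Symmetry alone does not repair this. Rule (4) with $\rho=0.7$ and $\tau=0$ holds the pattern $0,s_1,s_1,-s_2,-s_2$, which doubles the drift. With Definition 2, projection, added Gaussian noise and decreasing gains, the same rule converges to the optimizer by Theorem 2(iii).

**Example 2 (An asymmetric rule).** Use Definition 2 with the rule $|h-z|>\rho|z|$, for any $\rho\in(0,1)$. Take a scalar quadratic map with $H^*>0$, together with $N=2$, $S=\pm a$, $M=\pm1/a$ and equiprobable noise $w=\pm\nu$.

Write $Q_\pm=Q(\vartheta\pm a)$ and $\tilde\theta=\vartheta-\theta^*$. Choose $Q^*$ so that, at $\tilde\theta=0$, both $Q_\pm$ equal $Q_c=\nu(2-\rho)/\rho$.

The four equally likely samples are $(Q_+\pm\nu)/a$ and $-(Q_-\pm\nu)/a$. For small $\tilde\theta>0$ we have $\nu<Q_-<Q_c<Q_+<Q_c+2\nu$. The only suppressed change is then from $(Q_+-\nu)/a$ to $(Q_++\nu)/a$. These two values have stationary probabilities $1/3$ and $1/6$, and the other two keep probability $1/4$. The case $\tilde\theta<0$ is its mirror image. For small $\tilde\theta\ne0$, the mean held value is therefore

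$$
H^*\tilde\theta-\frac{\nu}{6a}\operatorname{sign}\tilde\theta.
$$

The minimizer repels the average dynamics, however small the threshold is.

## VIII. Conclusions

A symmetric static trigger preserves the law of i.i.d. samples at any threshold, and each of these two hypotheses is necessary in the sense of Theorem 1. Under Assumptions 1–3, inspecting one random phase per period gives an event-triggered loop with the average dynamics and the limit point of classical ES. The trigger affects the fluctuations, and Theorem 3 gives their smallest possible size at low update rates.

The guarantees are probabilistic, and the optimality statement concerns symmetric static rules that transmit raw samples. Dynamic triggers, washout filters and Newton-based schemes remain open.
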